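# Exponential Lower Bounds for Assignment-Variable Formulations of the K-median Problem with Tree Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many constraints must be added to the standard LP relaxation of the K-median problem on a tree to make it exact. The constraints may depend on the tree and on K, but not on the edge lengths. They may cut off integer solutions, and they only have to give the right optimal value for tree distances. Without extra variables, we prove the following. Every tree other than a path needs $2^{\Omega(\delta)}$ constraints for some K, where $\delta$ is the number of vertices that must be deleted to leave a 2-star. For every fixed $K\ge5$, some trees on $n$ vertices need $2^{\Omega(n)}$ constraints. For some trees and values of K, even a worst case ratio of $2-4n^{-1/3}$ needs $2^{n-o(n)}$ constraints. In contrast, every 2-star has an exact formulation of linear size, which answers a question of de Vries, Posner and Vohra.

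**Key words and phrases:** K-median problem, tree distances, formulation size, lower bounds, integrality gap

## 1 Introduction

Let $T=(V,E)$ be a tree on $n\ge3$ vertices with edge lengths $w_e>0$, and let $w_{ij}$ be the length of the path from $i$ to $j$. The K-median problem asks for K vertices, the medians, that minimize the total distance from all vertices to their closest medians. With $x_{ij}=1$ when $i$ is served by a median at $j$, the usual integer program is

$$
\begin{aligned}
z^*(w)=\min\ & wx=\sum_{i,j\in V}w_{ij}x_{ij}\\
\text{s.t. }& \sum_{j\in V}x_{ij}=1 \quad (i\in V),\qquad \sum_{j\in V}x_{jj}=K,\\
& 0\le x_{ij}\le x_{jj}\quad (i,j\in V),\qquad x \text{ integral}.
\end{aligned}
$$

Dropping integrality gives a polytope $Q$.

Tamir [11] solves the problem by dynamic programming, and such recursions yield linear programs with additional variables (Martin, Rardin and Campbell [10]). Much less is known in the variables $x$ alone. Lemke [9] and Goemans [6] give a description of polynomial size for $K=2$. Ward et al. [12] show that the ratio between the integer and LP optima on a tree is at most $2-2/(K+1)$. Baïou and Barahona [1] and Baïou, Barahona and Correa [2] study a different model, with arbitrary costs and assignments only along the arcs of a given graph.

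Our starting point is the work of de Vries, Posner and Vohra [4]. They stress that the objective is not arbitrary, since it comes from tree distances. One may therefore discard integer solutions that are never needed, and hope to describe what is left. They show that the LP is always exact on paths and 1-stars and on no other trees. For 2-stars they discard some solutions and add an exponential family of inequalities. They ask which constraints capture tree distances in general, and whether 2-stars have a formulation of linear size.

A lower bound for the full integer polytope would not settle these questions, because its facets might be irrelevant for tree distances. We therefore use a permissive definition. A *formulation* for $(T,K)$ is a system
$$Ax+By\le b$$
of $N$ inequalities, with $a\ge0$ extra variables $y$, whose projection $F$ onto $x$ lies in $Q$. Let $z^F(w)=\min\{wx:x\in F\}$. The formulation has *ratio* $\rho$ if
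$$z^*(w)/\rho\ \le\ z^F(w)\ \le\ z^*(w)\qquad\text{for all positive edge lengths } w. \tag{1}$$
It is *exact* if it has ratio 1. We do not ask that $F$ be integral, or that it contain any prescribed solution. The system may not depend on $w$, since otherwise the single inequality $wx\ge z^*(w)$ would do. The results summarized next are for $a=0$. The lower bounds themselves cover all $a$.

Section 2 identifies points that no formulation can discard, and Section 3 develops a counting argument. In Section 4 we show that fewer than $2^{n-o(n)}$ inequalities cannot bring the worst case ratio below a constant smaller than 2. Section 5 contains the main result. If a tree has exact formulations of polynomial size for all K, then it is a path, or deleting $O(\log n)$ vertices leaves a 2-star. Up to these few vertices, the trees treated in [4] are thus the only candidates. For instance, a path with one extra leaf attached to an inner vertex needs $2^{\Omega(n)}$ inequalities. Section 6 gives an exponential bound for every fixed $K\ge5$. Section 7 presents the linear size formulation for 2-stars, and Section 8 lists what remains open.

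The lower bounds use many excluded points, few of which can be cut off by one inequality. This method goes back to Jeroslow [7] and was developed as the hiding set method by Kaibel and Weltge [8]. Faenza and Sanità [5] prove a related bound for approximate knapsack formulations in the original variables. The additional difficulty here is that the formulation chooses which solutions to keep, and each excluded point must be certified by actual edge lengths.

## 2 Properties of a Formulation

In this section we show that every formulation retains almost all optimal solutions. Both $z^*$ and $z^F$ are continuous in $w$, so (1) also holds for nonnegative lengths. We use zero lengths freely.

A *partition* is a partition of a vertex set into subtrees, called *clusters*. A *centroid* of a cluster $C$ is a vertex whose removal leaves components of size at most $|C|/2$. A cluster has one centroid, unless an edge splits it into equal halves. In that case the two ends of the edge are its centroids, and we call $C$ *tied*. Clusters of odd size and stars with at least three vertices are untied. A partition is *untied* if all its clusters are.

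Let $\chi(C,j)$ be the 0/1 vector that assigns all of $C$ to $j$, and let $x(C)$ be its average over the centroids $j$ of $C$. For a partition $\pi$, put $x(\pi)=\sum_{C\in\pi}x(C)$. A tied cluster with centroids $j,j'$ has the *tie direction* $\chi(C,j)-\chi(C,j')$.

Suppose an edge of $C$ splits it into parts of sizes $s\le s'$. Whichever vertex serves $C$, at least $s$ vertices are routed over this edge. Equality holds on all edges exactly when the serving vertex is a centroid. In particular, tie directions have cost zero for all edge lengths.

For $w>0$, assigning each vertex to its nearest median of smallest index produces a partition. Hence
$$z^*(w)=\min\{wx(\pi): \pi \text{ is a partition of } V,\ |\pi|=K\}, \tag{2}$$
and by continuity this holds for $w\ge0$.

**Lemma 1** *Let $F$ satisfy (1). Let $\pi$ be a partition of $V$ with $K$ clusters, and let the linear space $U$ contain its tie directions. Then $x(\pi)\in F+U$.*

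Proof. Give length 1 to the edges inside clusters and a large length $\Lambda$ to the others. The polytope $Q$ has finitely many vertices, and it contains points that route nothing over a long edge. For large $\Lambda$, every minimizer $x$ of $wx$ over $Q$ is such a point.

Each cluster then has $\sum_{j\in C}x_{jj}\ge1$. Equality holds because there are $K$ clusters, so $x_{ij}=x_{jj}$ for $i,j\in C$. By minimality, $x_{jj}>0$ only at centroids. Thus all minimizers lie in $x(\pi)+U$, and their value is $z^*(w)$. Since $F\subseteq Q$ and $z^F(w)\le z^*(w)$, one of them belongs to $F$. □

Ties need care, because a formulation can use the choice between two centroids as a free variable. Section 7 exploits this. The next lemma accounts for ties and extra variables together.

**Lemma 2** *If $\dim U=\tau$, then $F+U$ is described by at most $N^{a+\tau+1}$ inequalities.*

Proof. Let the columns of $Z$ be a basis of $U$. Then $x\in F+U$ if and only if $A(x-Zs)+By\le b$ has a solution $(s,y)$. By Farkas' lemma, this means that $\mu Ax\le\mu b$ for every extreme ray $\mu$ of the cone
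$$\{\mu\ge0:\ \mu AZ=0,\ \mu B=0\}.$$
The cone has $a+\tau$ defining equations. An extreme ray therefore has at most $a+\tau+1$ nonzero entries, and it is determined by its support. □

Call a point $x$ *excluded* if $\rho\,wx<z^*(w)$ for some lengths $w\ge0$. If $F$ has ratio $\rho$ and $U$ is spanned by tie directions, then $F+U$ contains no excluded point.

We record an upper bound for comparison.

**Theorem 1** *For every $T$ and $K$, adding at most $n^{2n}$ inequalities to $Q$ gives an exact formulation without extra variables.*

Proof. Let $\ell_e(x)$ be the sum of $x_{ij}$ over the pairs $(i,j)$ separated by $e$. Then $wx=\sum_e w_e\ell_e(x)$. Put
$$\Pi=\operatorname{conv}\{\ell(x(\pi)):|\pi|=K\}+[0,1]^E .$$
By (2), the set $\{x\in Q:\ell(x)\in\Pi\}$ is exact.

The polytope $\Pi$ is full dimensional, has integral vertices and lies in $[0,n]^E$. A triangulation on its vertices has at most $(n-1)!\,n^{n-1}$ simplices, since each has volume at least $1/(n-1)!$. Each simplex has $n$ facets, and each facet of $\Pi$ contains one of these. □

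## 3 Gadgets and Switches

We now show that a gap in one part of the tree, together with many independent choices elsewhere, forces many inequalities.

Let $g\in\{1,2\}$, let $p\ge1$ be an integer, and let $\rho\ge1$. A *$(g,p,\rho)$-gadget* is a subtree $H$, with two untied partitions $\alpha,\beta$ and lengths $w\ge0$, such that $|\beta|-|\alpha|=g(p+1)$ and
$$\rho\,\frac{wx(\alpha)+p\,wx(\beta)}{p+1}<z_H. \tag{3}$$
Here $z_H$ is the optimal value on $H$ with $|\beta|-g$ medians.

Let $\gamma$ be an untied partition of $V\setminus H$. Disjoint sets $S_1,\dots,S_m$ are *switches* if the following hold for each $i$.

1. The set $S_i$ consists of $g$ vertices, each a singleton cluster of $\gamma$.
2. These vertices have a common neighbor $o_i$ outside $S_1\cup\dots\cup S_m$.
3. The vertex $o_i$ is the centroid of its cluster in both $\alpha\cup\gamma$ and $\beta\cup\gamma$. If $g=1$, these clusters have at least three vertices.

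**Lemma 3** *Suppose $T$ has a $(g,p,\rho)$-gadget with $m$ switches. Let $1\le r\le m-p$ and $K=|\beta|+|\gamma|-g(m-r+1)$. Every formulation for $(T,K)$ with ratio $\rho$ satisfies*
$$N^{a+1}\ \ge\ \binom mr\Big/\binom{r+p-1}{r}.$$

Proof. For $Y\subseteq\{1,\dots,m\}$, form $\alpha_Y$ from $\alpha\cup\gamma$ by merging $S_i$ into the cluster of $o_i$ for each $i\notin Y$. Define $\beta_Y$ in the same way. Each $o_i$ remains the only centroid of its cluster. Hence these partitions are untied, and there are vectors $v_i$ such that
$$x(\alpha_Y)=x(\alpha_\emptyset)+\sum_{i\in Y}v_i,\qquad x(\beta_Y)=x(\beta_\emptyset)+\sum_{i\in Y}v_i .$$
Counting clusters and applying Lemma 1 gives
$$x(\alpha_Y)\in F\ \text{ if } |Y|=r+p,\qquad x(\beta_Y)\in F\ \text{ if } |Y|=r-1. \tag{4}$$

Put $x^Y=(x(\alpha_Y)+p\,x(\beta_Y))/(p+1)$. We claim that $x^Y$ is excluded when $|Y|=r$. Use the gadget's lengths on $H$. Give length 0 to the edges inside clusters of $\gamma$ and to the edges from $S_i$ to $o_i$ for $i\notin Y$. Give every other edge a length greater than $z_H$. The cost of $x^Y$ is then the fraction in (3).

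Deleting the long edges leaves one component that contains $H$, and $|\gamma|-g(m-r)$ others. A solution that uses no long edge has a median in each of the others, so at most $|\beta|-g$ medians serve $H$. Each of these is at distance 0 from a vertex of $H$. Thus $z^*\ge z_H$, and the claim follows.

Now let $\varphi x\le\varphi_0$ be valid for $F$. Put $c_i=\varphi v_i$, and number the switches so that $c_1\ge\dots\ge c_m$. Apply the inequality to the points in (4) for $\{1,\dots,r+p\}$ and $\{1,\dots,r-1\}$, with weights $1/(p+1)$ and $p/(p+1)$. This gives
$$\varphi x^\emptyset+\sum_{i<r}c_i+\frac{c_r+\dots+c_{r+p}}{p+1}\le\varphi_0 .$$
If $|Y|=r$ and $Y$ contains an index of at least $r+p$, then $\sum_{i\in Y}c_i\le\sum_{i<r}c_i+c_{r+p}$. In that case $x^Y$ satisfies the inequality.

One valid inequality therefore cuts off at most $\binom{r+p-1}{r}$ of the $\binom mr$ excluded points. Lemma 2 with $U=\{0\}$ completes the proof. □

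Two kinds of gadgets suffice for exact formulations. The smallest gadget of the first kind is the five-vertex tree of [4, Theorem 4].

**Lemma 4**

*(a) Let $L,L'$ be disjoint subtrees joined by an edge, with $|L|=h$ and $|L'|=h+1$. Together with $2g$ further vertices adjacent to $L$, they form a $(g,1,1)$-gadget.*

*(b) Let $c$ and $o$ be one or two edges apart. The path between them, three further neighbors of $c$ and two further neighbors of $o$ form a $(1,1,1)$-gadget. In both of its partitions, $o$ is the centroid of a cluster with at least three vertices.*

Proof. (a) Let $\alpha=\{H\}$, and let $\beta$ consist of $L\cup L'$ and $2g$ singletons. All these clusters have odd size. Give length 1 to the edge between $L$ and $L'$, length $h+1$ to the $2g$ pendant edges, and length 0 to the rest. Then $\alpha$ costs $(2g+1)(h+1)$ and $\beta$ costs $h$. The average is $(g+1)(h+1)-\frac12$.

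A partition with $g+1$ clusters cuts $g$ edges. If they are all pendant, it costs $g(h+1)+(h+1)$. Otherwise at least $g+1$ pendant edges are uncut. In both cases the cost is at least $(g+1)(h+1)$.

(b) Let $C$ consist of $c$ and its three chosen neighbors, and let $\alpha=\{C,H\setminus C\}$. Let $\beta$ consist of $(H\setminus C)\cup\{c\}$ and three singletons. Both are untied, and $o$ is a centroid as stated. Give length 2 to the three edges of $C$, length 1 to the fourth edge of $H$ at $c$, and length 0 to the rest.

The costs of $\alpha$ and $\beta$ are 6 and 1. A partition with three clusters either leaves two edges of $C$ uncut, or cuts exactly two of them and nothing else. It costs at least $4>7/2$ in either case. □

We call the gadget in (a) with $g=h=1$ a *chair*. Its partitions have one and three clusters and cost 6 and 1. With two medians, its optimal value is 4.

## 4 Strength of Small Formulations

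The ratio $2-2/(K+1)$ is achieved on trees by an LP of polynomial size [4, 12]. This section shows that even a very large number of further inequalities gains little. We adapt the tight example of [4, Section 4].

**Theorem 2**

*(a) For every large $n$, there are a tree on $n$ vertices and a value of $K$ for which every formulation with ratio $2-4n^{-1/3}$ satisfies $N^{a+1}\ge2^{\,n-O(n^{2/3})}$.*

*(b) Fix $K$, an integer $r$ with $1\le r\le K-3$, and $1\le\rho<2-2/(K-r)$. For every large $n$, there is a tree on $n$ vertices for which every formulation with ratio $\rho$ satisfies $N^{a+1}=\Omega(n^r)$.*

Proof. Let $k\ge2$ and $v\ge3$. Form $H$ by joining a vertex $c$ to the centers of $k+1$ stars, each with $v$ vertices. The edges at $c$ have length 1 and the others length 0.

Let $\alpha=\{H\}$. Let $\beta$ consist of the stars, with $c$ added to one of them. These partitions are untied and cost $(k+1)v$ and 1. With $k$ medians, either $c$ is a median and two stars have none, or $c$ is not a median and some star has none. The cost is at least $2v$ in both cases. Hence $H$ is a $(1,k-1,\rho)$-gadget whenever
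$$\rho<\frac{2kv}{(k+1)v+k-1}. \tag{5}$$

Join $c$ to a new vertex $o$ that has $m+2$ leaves. Let $o$ and two of its leaves form a cluster of $\gamma$. The other $m$ leaves are switches. Then $n=(k+1)v+m+4$, and for $K=k+r+1$, Lemma 3 gives
$$N^{a+1}\ge\binom mr\Big/\binom{r+k-2}{r}.$$

For (a), take $k=v=\lfloor n^{1/3}\rfloor$ and $r=\lfloor m/2\rfloor$. The right side of (5) exceeds $2-4/(k+2)>2-4n^{-1/3}$. The lower bound is at least $2^m/((m+1)n^k)$, and $m=n-O(n^{2/3})$.

For (b), take $k=K-r-1$. The right side of (5) tends to $2-2/(K-r)$ as $v$ grows, so a constant $v$ suffices. □

## 5 Exact Formulations for an Arbitrary Tree

A *2-star* is a tree with a vertex, its center, whose removal leaves components of at most two vertices. This includes the *1-stars*, in which all these components are single vertices. Let $\delta(T)$ be the least number of vertices whose deletion from $T$ leaves a 2-star. We prove a lower bound that is exponential in $\delta(T)$.

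Say that $T$ *attains* $m$ if, for some $K$, every exact formulation for $(T,K)$ satisfies
$$N^{a+3}\ge\binom m{\lfloor m/2\rfloor}.$$
Every tree attains 0 and 1. By Lemma 3, a tree that has a $(g,1,1)$-gadget with $m$ switches attains $m$.

A long path provides no switches for a chair, because a path cluster of even size is tied. We need a second construction, which uses only two tied clusters in all.

**Lemma 5** *If $T$ contains a chair and, disjoint from it, a path $W$ on $11m+5$ vertices, then $T$ attains $m$.*

Proof. Let $\alpha,\beta$ be the partitions of the chair. Let $\gamma$ consist of the vertices outside the chair and $W$, as singletons. Put $M=3m+2$ and $K=M+2+|\gamma|$.

For $Y\subseteq\{1,\dots,m\}$, divide $W$ from left to right into $M$ *groups*, separated by $M-1$ single vertices called *links*. The first and last groups have two vertices. The others form $m$ consecutive triples. The sizes in triple $i$ are $4,2,2$ if $i\in Y$, and $2,2,4$ otherwise. This uses $11m+5$ vertices.

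Let $\pi^R_Y$ join each link to the group on its right, and let $\pi^L_Y$ join each link to the group on its left. Both have $M$ clusters. Their only clusters of even size are the first and the last group, which do not depend on $Y$. Let $U$ be spanned by these two tie directions. Define
$$x^Y=\tfrac12\big(x(\alpha)+x(\beta)\big)+\tfrac12\big(x(\pi^R_Y)+x(\pi^L_Y)\big)+x(\gamma).$$

We first show that $x^Y$ is excluded. Keep the lengths of the chair. On $W$, give length 2 to the edges at links and length 0 to the others. Make all remaining edges so long that no optimal solution uses them. Then $wx^Y=2(M-1)+7/2$.

Suppose $W$ has at most $k$ medians, $f$ groups contain no median, and $l$ links are medians. Then $f-l\ge M-k$, and the cost on $W$ is at least
$$2(M-1-l)+4f\ \ge\ 2(M-1)+2(M-k)+2\max\{M-k,0\}.$$
The chair and $W$ share $M+2$ medians. If the chair has one, two, or at least three of them, the total cost exceeds $2(M-1)$ by at least $6-2$, $4+0$ or $0+4$, respectively. Thus $z^*(w)\ge2(M-1)+4$, and $x^Y$ is excluded.

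Next let $Y\ne Y'$ have equal size, and take $i\in Y\setminus Y'$. Triple $i$ begins at the same vertex for $Y$ and $Y'$. Count five vertices starting there, and consider the next edge of $W$. It is cut in $\pi^L_Y$, with $3i-1$ clusters to its left. It is also cut in $\pi^R_{Y'}$, with $3i$ clusters to its left.

Exchange the parts of these two partitions to the right of this edge. We obtain partitions $\pi^+$ and $\pi^-$ with $M+1$ and $M-1$ clusters, and
$$x(\pi^+)+x(\pi^-)=x(\pi^L_Y)+x(\pi^R_{Y'}).$$
Both $\alpha\cup\pi^+\cup\gamma$ and $\beta\cup\pi^-\cup\gamma$ have $K$ clusters. An index in $Y'\setminus Y$ gives two more such partitions from $\pi^L_{Y'}$ and $\pi^R_Y$. The average of the four corresponding points is $(x^Y+x^{Y'})/2$. By Lemma 1, it lies in $F+U$.

No inequality valid for $F+U$ can therefore cut off two of the points $x^Y$ with $|Y|=\lfloor m/2\rfloor$. Apply Lemma 2 with $\tau=2$. □

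The next two lemmas supply switches and a gadget with $g=2$. From now on, $D$ is the number of vertices on a longest path of $T$.

**Lemma 6** *A tree with $k\ge3$ vertices contains vertex-disjoint stars whose leaves include at least $k/9$ disjoint pairs, each pair within one star.*

Proof. Root the tree, and take a deepest vertex $u$ whose subtree has at least three vertices. The subtree of each child of $u$ has at most two vertices. If $u$ has one child, its subtree is a path on three vertices and gives one pair. If $u$ has $t\ge2$ children, they give $\lfloor t/2\rfloor$ pairs, and the subtree has at most $2t+1\le7\lfloor t/2\rfloor$ vertices.

Delete the subtree and repeat until at most two vertices remain. This gives at least $\lceil(k-2)/7\rceil\ge k/9$ pairs. □

**Lemma 7** *If $T$ is not a 1-star and $n>12D$, then $T$ contains a $(2,1,1)$-gadget with at most $8D$ vertices.*

Proof. We use Lemma 4(a). If some vertex $c$ has degree at least 5, choose a path $c,u,u'$. Take $L=\{c\}$, $L'=\{u,u'\}$ and four other neighbors of $c$.

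Otherwise, let $c$ be a centroid of $T$ and let $C$ be a largest component of $T-c$. Then $3D\le(n-1)/4\le|C|\le n/2$. Let $u$ be the neighbor of $c$ in $C$. The paths in $C$ from $u$ to leaves of $T$ cover $C$, and each has at most $D-1$ vertices. So $C$ contains four leaves of $T$.

Let $L$ be the union of the paths from $u$ to these four leaves, without the leaves themselves. Then $h=|L|\le4(D-2)$. Since $h+1\le|C|\le n-|C|$, there is a subtree $L'$ of $T-C$ that contains $c$ and has $h+1$ vertices. The resulting gadget has $2h+5\le8D$ vertices. □

**Theorem 3** *Let $T$ be a tree that is not a path. There is a value of $K$ for which every exact formulation satisfies*
$$N^{a+3}\ \ge\ 2^{\,\delta(T)/1800-2}.$$

Proof. We may assume that $T$ is not a 1-star, so $D\ge4$. Let $m^*\ge1$ be the largest integer that $T$ attains. It is finite by Theorem 1.

A longest path has an inner vertex with a neighbor off the path. This neighbor and four consecutive vertices of the path form a chair. A subpath with at least $(D-4)/2$ vertices avoids the chair. If $D\ge14$, Lemma 5 applies with $m=\lfloor(D-14)/22\rfloor$. In all cases,
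$$D\le22m^*+35. \tag{6}$$

We claim that
$$\delta(T)\le15m^*+40D. \tag{7}$$
This is clear if $n\le12D$. Otherwise let $H$ be the gadget of Lemma 7.

Let $n_0$ be the number of vertices in components of $T-H$ of size at least three. With $\gamma$ consisting of singletons, the pairs given by Lemma 6 in these components are switches for $H$. Hence $n_0\le9m^*$.

The other components of $T-H$ have at most two vertices. For $v\in H$, call a neighbor of $v$ in such a component a *spare* of $v$. Let $s_v$ be the number of spares of $v$. Choose $c\in H$ with $s_c$ largest, and put $s=\sum_{v\in H\setminus\{c\}}s_v$. The vertex $c$ and its small components form a 2-star. Therefore
$$\delta(T)\le|H|+n_0+2s .$$
Since $|H|\le8D$, (7) follows once we show that $s\le3m^*+2|H|$.

This is immediate if $s=0$ or $s_c\le2$. Otherwise let $c,u,u'$ be the first three vertices on the path from $c$ to a spare of another vertex. Then $u\in H$. Put $s_{u'}=0$ if $u'\notin H$. We use new gadgets, in which all vertices not mentioned are singletons of $\gamma$.

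- Let $o\in\{u,u'\}$ have $s_o\ge3$. Apply Lemma 4(b) with three spares of $c$ and two spares of $o$. The remaining spares of $o$ are switches. Thus $s_u-2\le m^*$ and $s_{u'}-2\le m^*$.
- The path $c,u,u'$ and two spares of $c$ form a chair. For each $v\in H\setminus\{c,u,u'\}$ with $s_v\ge3$, let $v$ and two of its spares be a cluster of $\gamma$. Its other spares are switches. Thus $\sum_{v\in H\setminus\{c,u,u'\}}(s_v-2)\le m^*$.

Adding the three inequalities gives $s\le3m^*+2|H|$, which proves (7).

By (6) and (7), $\delta(T)\le895m^*+1400$. The theorem follows from $\binom m{\lfloor m/2\rfloor}\ge2^{(m-1)/2}$. □

If the maximum degree of $T$ is $\Delta$, then $\delta(T)\ge n-2\Delta-1$. So for every tree with $3\le\Delta\le n/3$, some K requires $2^{\Omega(n)}$ inequalities when there are no extra variables. By Theorem 1, the exponent is correct up to a factor $O(\log n)$. For the same K, an exact formulation of polynomial size needs $\Omega(n/\log n)$ extra variables.

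## 6 When K Is Fixed

The exponential bounds above use many medians. We now show that five are enough, so the polynomial description for $K=2$ has no analogue for $K\ge5$, even for tree distances. The idea is to let one cut edge slide along a path, and to set the cost of each position separately.

**Theorem 4** *Let $K\ge5$ and let $t\ge3$ be odd. There is a tree with $18t+K+2$ vertices for which every exact formulation satisfies*
$$N^{a+1}\ge\binom{t-1}{(t-1)/2}.$$

Proof. A *fork* has a root and two paths of $t$ further vertices leaving the root, called arm 0 and arm 1. It also has $2t$ leaves attached to the far end of arm 1, and so $4t+1$ vertices in all. The far end of arm 0 is joined to the center of a star with $4t$ vertices, called the *weight* of the fork.

Take two forks with their weights. Join the roots by a path with $2t$ inner vertices, which form the *bridge*. Join the first root to a new vertex $o$. Give $o$ four leaves $b_1,\dots,b_4$ and $K-5$ *extra* leaves.

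Four edges are *optional*: the two that attach the weights, $ob_1$ and $ob_2$. Let $\mathcal P$ be the set of partitions that cut exactly the following edges:

- the edge from the first root to $o$, and the edges to the extra leaves;
- one edge of the path between the roots;
- any set of optional edges.

A member of $\mathcal P$ has $K$ clusters if and only if it cuts two optional edges. We construct lengths in three steps.

*Step 1.* Put $\lambda=4t$. Let $w^1$ be 1 on the edges that attach the weights and on the two edges between the bridge and the roots. Let it be $\lambda$ on $ob_1$, $ob_2$ and the edge from the first root to $o$. Let it be $2\lambda$ on the edges to the extra leaves, and 0 elsewhere.

We claim that, over all partitions, $w^1x(\pi)+\lambda|\pi|$ is minimized exactly on $\mathcal P$. Serve each cluster from a centroid. Consider the components formed by the edges of length 0. Charge each component $\lambda$ per median in it, plus the service cost of its vertices. A component with a median is charged at least $\lambda$. Without a median:

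- a fork, the set $\{o,b_3,b_4\}$ and an extra leaf are each charged more than $\lambda$;
- a weight, $b_1$ and $b_2$ are each charged at least $\lambda$;
- the bridge is charged at least $2t<\lambda$.

Thus the bridge pays at least $2t$, and every other component pays at least $\lambda$. Equality throughout has the following meaning. Each component of the first type is served by one median of its own. Each component of the second type is served by one median of its own or by the adjacent component. The bridge is served by the forks. These are exactly the partitions in $\mathcal P$.

*Step 2.* In a partition from $\mathcal P$, a fork is in *state 0* if its weight is attached and in *state 1* if its weight is cut off. In state $s$, the part of the cluster that hangs from the root through arm $s$ has $2t$ more vertices than the part through the other arm.

Suppose the cluster contains $j$ bridge vertices, and put $j'=2t-j$. Its centroids lie at the root or on arm $s$. At the $l$-th edge of that arm, the size of the root side minus the size of the far side is $2l-1-j'$. For arbitrary real edge values, with $\epsilon_l$ on the $l$-th edge of arm $s$, the cost of the cluster is therefore
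$$(\text{cost of serving it from the root})+\sum_{l=1}^t\epsilon_l\min\{0,\,2l-1-j'\}. \tag{8}$$

Let $w^2$ be 1 on the arms, $\frac12$ on the path between the roots, $-t$ on the edges that attach the weights, and 0 elsewhere. A weight is at $w^2$-distance 0 from its root. So in both states, (8) is the same constant plus $j(j+1)/4-\lfloor j'^2/4\rfloor$. Adding the two forks shows that, on $\mathcal P$, the value $w^2x(\pi)$ is a constant plus
$$\big(j^2/4-\lfloor j^2/4\rfloor\big)+\big(j'^2/4-\lfloor j'^2/4\rfloor\big).$$
It is minimized exactly when $j$ is even.

Let $\mathcal P'$ be the set of these minimizers. A member of $\mathcal P'$ is described by $(k,s,s',J)$. Here $2k$ bridge vertices go to the second fork, where $0\le k\le t$. The states are $s$ and $s'$, and $J\subseteq\{b_1,b_2\}$ is the set of those two leaves that are cut off. All members of $\mathcal P'$ are untied, because the fork clusters have odd size. Their points have the form
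$$u(k,s)+u'(k,s')+v(J), \tag{9}$$
with one term for each fork (including its weight and its part of the bridge), and one for $o$ and its leaves.

*Step 3.* Put $m=t-1$. Let $\sigma:\{1,\dots,m\}\to\{0,1\}$ take each value $m/2$ times. The map that sends $(\epsilon_1,\dots,\epsilon_t)$ to
$$\Big(\sum_{l\le k}\epsilon_l(2l-1-2k)\Big)_{k=1,\dots,t}$$
is triangular with diagonal entries $-1$. So on each arm we can prescribe the sum in (8) for $j'=2,4,\dots,2t$. It is 0 for $j'=0$.

Choose $w^3$ on the four arms so that, for $1\le k\le m$, the sum equals $|s-\sigma(k)|$ for the first fork and $|s'-\sigma(k)|$ for the second. Let the sum be 1 when $j'=2t$. On each edge that attaches a weight, choose $w^3$ so that the weight is at $w^3$-distance 0 from its root. Put $w^3=1$ on $ob_1$, $w^3=-1$ on $ob_2$, and $w^3=0$ elsewhere.

Let $\psi(\{b_1\})=-1$, $\psi(\{b_2\})=1$ and $\psi(\emptyset)=\psi(\{b_1,b_2\})=0$. There is a constant $C$ such that, on $\mathcal P'$,
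$$
w^3x(\pi)=C+\psi(J)+\begin{cases}|s-\sigma(k)|+|s'-\sigma(k)|,&1\le k\le m,\\ 1,&k\in\{0,t\}.\end{cases}
$$
If there are $K$ clusters and $|J|=1$, then $s\ne s'$. Hence every member of $\mathcal P'$ with $K$ clusters has $w^3x(\pi)\ge C$.

*The excluded points.* Define
$$x^\sigma=\frac1m\sum_{k=1}^m\big(u(k,\sigma(k))+u'(k,\sigma(k))\big)+\frac1m\,v(\{b_1\})+\frac{m-1}{2m}\big(v(\emptyset)+v(\{b_1,b_2\})\big).$$
This is a convex combination of points (9) that cut two optional edges on average. By Steps 1 and 2, it has the same $w^1$-cost and $w^2$-cost as the members of $\mathcal P'$ with $K$ clusters. Its $w^3$-cost is $C-1/m$.

For large $\Lambda$, the lengths $w=\Lambda^2w^1+\Lambda w^2+w^3$ are nonnegative, and the minimum in (2) is attained in $\mathcal P'$. Hence $wx^\sigma<z^*(w)$.

Finally, let $\sigma\ne\sigma'$, and choose $k_0$ with $\sigma(k_0)\ne\sigma'(k_0)$. In $(x^\sigma+x^{\sigma'})/2$, the state pairs $(0,0)$ and $(1,1)$ at $k_0$ each have coefficient $1/(2m)$. By (9), replacing them by $(0,1)$ and $(1,0)$ does not change the point. Combine these two terms with $J=\{b_1\}$.

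The remaining pairs $(0,0)$ have total coefficient $(m-1)/(2m)$, and so do the remaining pairs $(1,1)$. Combine the former with $J=\{b_1,b_2\}$ and the latter with $J=\emptyset$. This writes the midpoint as a convex combination of points of untied partitions with $K$ clusters. It lies in $F$ by Lemma 1.

No valid inequality therefore cuts off two of the points $x^\sigma$, and Lemma 2 gives the bound. □

## 7 A Linear Size Formulation for 2-stars

Let $T$ be a 2-star with center $c$. A component of $T-c$ is either a single vertex $u$, or a pair $q,q'$ with $q$ adjacent to $c$. We call these components *short* and *long branches*.

It is natural to treat $x_{cc}=1$ and $x_{cc}=0$ separately and to combine the two systems by the method of Balas [3]. This normally needs extra variables. Here they are already present, because the cluster $\{q,q'\}$ is tied. We serve it from $q$ when $c$ is a median, and from $q'$ when it is not.

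Keep the variables $x_{ii}$ for all $i$, the variable $x_{uc}$ for each short branch, and $x_{qc},x_{q'c},x_{q'q},x_{qq'},x_{cq}$ for each long branch. Fix all others at zero. Impose nonnegativity, the equations of $Q$, and
$$
\begin{aligned}
&x_{uc}\le x_{cc} &&\text{for each short branch},\\
&x_{q'c}\le x_{qc},\qquad x_{cq}\le x_{q'q} &&\text{for each long branch},\\
&x_{qc}+x_{q'q}-x_{cq}\le x_{cc},\qquad x_{cq}+x_{qq'}\le1-x_{cc} &&\text{for each long branch},\\
&\textstyle\sum_q x_{qq'}=(n-K-2)(1-x_{cc}).
\end{aligned} \tag{10}
$$

**Theorem 5** *For every 2-star and every $K$, this is an exact formulation. It has $O(n)$ constraints on $O(n)$ of the variables $x_{ij}$, and no extra variables. It contains an optimal integer solution for all edge lengths.*

Proof. Adding the two inequalities in the third line of (10) gives $x_{qc}+x_{q'q}+x_{qq'}\le1$. With the other inequalities and the assignment equations, this implies $x_{ij}\le x_{jj}$ for all retained variables. Thus $F\subseteq Q$.

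Take an optimal partition. If $c$ is a centroid of its cluster, make it a median and serve each cluster $\{q,q'\}$ from $q$. Otherwise the cluster of $c$ is a path $c,q,q'$. Serve it from $q$, and serve every other two-vertex cluster from its leaf. Both solutions satisfy (10). Hence $z^F\le z^*$.

Conversely, let $x\in F$ and $\theta=x_{cc}$. For each long branch, define the nonnegative numbers
$$r_1=x_{q'c},\quad r_2=x_{qc}-x_{q'c},\quad r_3=x_{q'q}-x_{cq},\quad r_4=x_{cq},\quad r_5=x_{qq'} .$$
Then $wx=Z_1+Z_0$, where
$$
\begin{aligned}
Z_1&=\sum_u w_{cu}x_{uc}+\sum_q\big(r_1(2w_{cq}+w_{qq'})+r_2w_{cq}+r_3w_{qq'}\big),\\
Z_0&=\sum_q\big(r_4(w_{cq}+w_{qq'})+r_5w_{qq'}\big).
\end{aligned}
$$

We have $r_4+r_5\le1-\theta$ on each long branch. Also $\sum_q r_4=1-\theta$ and $\sum_q r_5=(n-K-2)(1-\theta)$. If $\theta<1$, division by $1-\theta$ gives a point of a transportation polytope with integral data. Each vertex of that polytope is a K-median solution in which $c$ is not a median. Thus $Z_0\ge(1-\theta)z^*$.

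The off-diagonal entries of $x$ sum to $n-K$. It follows that
$$\sum_u x_{uc}+\sum_q(2r_1+r_2+r_3)=(n-K)\theta .$$
Moreover $x_{uc}\le\theta$ and $r_1+r_2+r_3\le\theta$. If $\theta>0$, division by $\theta$ gives, for each branch, a probability distribution on the ways to serve it when $c$ is a median. The expected total number of non-medians is $n-K$.

On a long branch, the least costs with 0, 1 and 2 non-medians are
$$0,\qquad \min\{w_{cq},w_{qq'}\},\qquad 2w_{cq}+w_{qq'} .$$
This sequence is convex. A short branch has the single increment $w_{cu}$. So the expected cost is at least the sum of the $n-K$ smallest increments over all branches, and an integer solution achieves this sum. Thus $Z_1\ge\theta z^*$, and $wx\ge z^*$. □

In [4], ties are always broken away from the leaves. That rule is what makes an exponential family of inequalities necessary.

**Theorem 6** *Let $T$ be a 2-star with $d\ge5$ long branches. For some $K$, every exact formulation that forces $x_{il}=0$ for all leaves $l$ and all $i\ne l$ satisfies $N^{a+1}\ge\binom{d-3}{\lfloor(d-3)/2\rfloor}$.*

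Proof. The point of $F$ found in Lemma 1 must now serve each cluster $\{q,q'\}$ from $q$. Redefine $x(\{q,q'\})$ accordingly. The proof of Lemma 3 then applies with $S_i=\{q_i'\}$ and $o_i=q_i$, since the size condition for $g=1$ was used only to avoid ties. Use the chair $\{c,q_1,q_1',q_2,q_3\}$, let $\gamma$ consist of singletons, and take the switches $\{q_i'\}$ for $i\ge4$. □

## 8 Open Questions

We have not decided whether all trees have exact formulations of polynomial size, without extra variables, when $K=3$ or $K=4$. Theorem 3 also does not classify the trees that differ from a 2-star by only a few vertices. Some of them need exponential size: by Lemma 3, this happens when a chair is attached to the center of a large 1-star.

The worst case size of an exact formulation without extra variables lies between $2^{n-o(n)}$ and $2^{O(n\log n)}$, and it would be interesting to close this gap. Finally, our bounds concern constraints that do not depend on the edge lengths. One may ask how much is gained when they can depend on the order of the distances.

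## References

[1] M. Baïou and F. Barahona. 2011. On the linear relaxation of the p-median problem, *Discrete Optimization*, 8, 344–375.

[2] M. Baïou, F. Barahona and J. Correa. 2011. On the p-median polytope and the intersection property: polyhedra and algorithms, *SIAM Journal on Discrete Mathematics*, 25, 1–20.

[3] E. Balas. 1998. Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics*, 89, 3–44.

[4] S. de Vries, M. E. Posner and R. V. Vohra. 2007. Polyhedral properties of the K-median problem on a tree, *Mathematical Programming*, 110, 261–285. Numbering follows the manuscript version.

[5] Y. Faenza and L. Sanità. 2015. On the existence of compact ε-approximated formulations for knapsack in the original space, *Operations Research Letters*, 43, 339–342.

[6] M. Goemans. 1992. Notes on the median polytope on trees, unpublished, as reported in [4].

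[7] R. G. Jeroslow. 1975. On defining sets of vertices of the hypercube by linear inequalities, *Discrete Mathematics*, 11, 119–124.

[8] V. Kaibel and S. Weltge. 2015. Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming*, 154, 407–425.

[9] P. Lemke. 1986. Some properties of the K-median problem polytope, Ph.D. dissertation, Rensselaer Polytechnic Institute, as reported in [4].

[10] R. K. Martin, R. L. Rardin and B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming, *Operations Research*, 38, 127–138.

[11] A. Tamir. 1996. An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs, *Operations Research Letters*, 19, 59–64.

[12] J. Ward, R. T. Wong, P. Lemke and A. Oudjit. 1994. Properties of the tree K-median linear programming relaxation, manuscript, as reported in [4].
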